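# VOLUME-OPTIMAL TRANSPORT WITH DIMENSION-FREE LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transport from a Gaussian reference is volume-optimal if it sends every centered ball onto a highest-density region (HDR) of the target. Brenier maps generally lack this property, and the general existence arguments for maps that have it give no useful regularity in high dimension. We prove that every strongly log-concave, log-smooth target with condition number $\kappa\ge2$ admits an exactly volume-optimal transport that is $\kappa^C$-bi-Lipschitz, with $C$ universal. The bound does not depend on the dimension $d$. Within the same class, Brenier regions can exceed the HDR volume by a factor exponential in $d$. The proof establishes a global, dimension-free version of the volume-preserving Morse lemma. As a consequence, every isotropic log-concave target admits a map that is volume-optimal up to $\varepsilon$ in coverage, with constants polynomial in $d/\varepsilon$. Polynomial dependence on $\kappa$ is necessary, and convexity cannot be weakened to unimodality: for some smooth unimodal targets that are uniformly bi-Lipschitz images of the Gaussian, optimality at even one level forces an exponentially large Lipschitz constant.

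## 1 INTRODUCTION

A transport-based prediction method needs a map that is both regular and efficient. Let $\gamma=\mathcal N(0,\mathrm I_d)$, let $T_\#\gamma=\mu$, write $B_r$ for the closed centered ball of radius $r$, and set

$$\mathcal C^T_{1-\alpha}:=T(B_{r_{1-\alpha}}),\qquad \gamma(B_{r_{1-\alpha}})=1-\alpha .$$

Regularity is measured by the Lipschitz constants of $T$ and $T^{-1}$, which control the stability of the region and of the conformal score $|T^{-1}(y)|$. Efficiency is measured by the volume of $\mathcal C^T_{1-\alpha}$, which is smallest when the region is an HDR.

For well-conditioned log-concave targets, the Brenier map $Q$ is regular, with constants independent of $d$ (Caffarelli, 2000). Anonymous (2026) showed that it is inefficient for non-Gaussian, non-spherical elliptical targets, and proposed replacing it by $Q\circ S$, where $S$ preserves $\gamma$. That work attains the HDR at a prescribed level with a merely measurable $S$, obtained from the isomorphism theorem for probability spaces. It also observes that continuous maps cannot recover HDRs that are disconnected or have holes.

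This leaves open whether regularity and efficiency are compatible. Volume optimality is a pointwise constraint: each sphere must land on one level set of the density, including its exponentially unlikely parts. One might therefore expect the distortion to grow rapidly with $d$. We show that it can do so for unimodal targets, but does not for well-conditioned log-concave ones.

Our contributions are the following.

- We construct a single transport that attains the HDR at every level and is bi-Lipschitz with dimension-free constants, polynomial in the condition number (Section 3).
- We prove two dimension-free transport results on the sphere, one for cone measures and one for bounded Lipschitz densities (Section 4).
- We show that the gain over the Brenier map can be exponential in $d$, and we extend the construction approximately to all log-concave targets (Section 5.1).
- We show that neither smoothness nor convexity can be dropped. The second obstruction occurs even though every HDR is diffeomorphic to a ball (Section 5.2).

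**Related work.** Transport quantiles (Chernozhukov et al., 2017) were conformalized by Thurin et al. (2025) and Kondratyev et al. (2026). Zhang et al. (2026) reduce volume by learning a Mahalanobis cost, which recovers the HDR for elliptical targets. Draxler et al. (2024) show that the best volume-preserving flow sorts the density radially, without bounding the regularity of the sorting map. Smooth volume-preserving normal forms are classical (Moser, 1965; Colin de Verdière & Vey, 1979), but come without dimension-free estimates. Such estimates are known for Brenier maps (Caffarelli, 2000; Gwóźdź, 2026) and heat-flow maps (Kim & Milman, 2012; Neeman, 2022; Mikulincer & Shenfeld, 2023; Fathi et al., 2024). Neither kind of map matches level sets in general. To our knowledge, no earlier result obtains both properties for this class of targets.

## 2 TRANSPORT REGIONS AND HIGHEST-DENSITY REGIONS

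We fix $d\ge2$ and a target $\mu$ with density $f$. In regression, $\mu$ is the law of the response at a given covariate value. If a superlevel set $\{f\ge\tau\}$ has mass $1-\alpha$, we denote it by $\mathrm{HDR}_{1-\alpha}$. Up to null sets, it is the unique set of least volume with mass at least $1-\alpha$ (Hyndman, 1996; Anonymous, 2026, Lemma 12).

A *transport* is a homeomorphism $T$ of $\mathbb R^d$ with $T_\#\gamma=\mu$. It is *volume-optimal at level $\alpha$* if $\mathcal C^T_{1-\alpha}=\mathrm{HDR}_{1-\alpha}$, and *volume-optimal* if this holds for all $\alpha\in(0,1)$. A homeomorphism is *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz. The letters $c,C$ denote positive universal constants whose values may change from line to line.

**A1.** *For some $\kappa\ge2$, both $V(y)-|y|^2/2$ and $\kappa|y|^2/2-V(y)$ are convex on $\mathbb R^d$, and $V(0)=\min V=0$.*

For smooth $V$, the convexity conditions read $\mathrm I\preceq D^2V\preceq\kappa\mathrm I$. An affine change of variables reduces the case $\Sigma^{-1}\preceq D^2V\preceq\kappa\Sigma^{-1}$ to this one. No symmetry and no bound on third derivatives is assumed.

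We use the following published results.

- **(F1)** If $D^2V_0\preceq a\mathrm I$ and $D^2V_1\succeq b\mathrm I$ on $\mathbb R^d$, with $a,b>0$, the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{a/b}$-Lipschitz (Caffarelli, 2000; Chewi & Pooladian, 2023).
- **(F2)** Under a density $e^{-U}$ on a convex domain with $D^2U\succ0$, one has $\operatorname{Var}F\le\mathbb E[\nabla F\cdot(D^2U)^{-1}\nabla F]$ (Brascamp & Lieb, 1976). If the domain is $\mathbb R^d$ and $D^2U\preceq a\mathrm I$, the covariance is at least $\mathrm I/a$ (Cramér–Rao).
- **(F3)** If $g$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}g(r)\,\mathrm dr$ is log-concave for $p>0$ (Borell, 1973).
- **(F4)** If $\mu$ is isotropic and log-concave, then $\mathrm{TV}(\mu,\mu*\mathcal N(0,\delta\mathrm I))\le Cd\sqrt\delta$ (Klartag, 2007, Section 5).

## 3 VOLUME-OPTIMAL TRANSPORT IS DIMENSION-FREE

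The following theorem is our main result.

**Theorem 1 (Regular volume-optimal transport).** *Let $V$ satisfy **A1** and let $\mu\propto e^{-V}$. There is a $\kappa^C$-bi-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ such that*

$$T_\#\gamma=\mu,\qquad T(B_{r_{1-\alpha}})=\mathrm{HDR}_{1-\alpha}\quad\text{for every }\alpha\in(0,1).$$

It rests on a statement about Lebesgue measure alone. Let $V_{\rm rad}$ be the radially increasing function whose sublevel sets are centered balls with the same volumes as those of $V$.

**Theorem 2 (Volume-preserving Morse lemma).** *Under **A1**, there is a $\kappa^C$-bi-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ that preserves Lebesgue measure and satisfies $V\circ\Psi=V_{\rm rad}$.*

**Proof outline.** Both theorems are proved in Appendix D.

1. Index the level sets of $V$ by $\lambda=\frac12\log(2V)$ and project them radially onto the unit sphere. Lebesgue measure induces on each a density proportional to $\rho^d\,b$, where $\rho$ is the radial function of the level set and $b=2V/(y\cdot\nabla V)$. We must transport the uniform measure to these densities by maps that are Lipschitz in $\lambda$ as well as in the angle.
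2. The factor $\rho^d$ can vary by $\kappa^{d/2}$. We lift it to a log-concave measure on $\mathbb R^d$, run the heat flow there, and average the velocity along rays. Concentration along each ray cancels the dimension in the derivative of this average.
3. The factor $b$ is bounded and Lipschitz. A twist by rapidly varying rotations allows us to remove it at polynomial cost.
4. A one-dimensional comparison controls the radial map from $\gamma$ to the law proportional to $e^{-V_{\rm rad}}$.

**Corollary 3 (Regular attainability).** *In Theorem 1, let $Q$ be the Brenier map from $\gamma$ to $\mu$. There is a $\kappa^C$-bi-Lipschitz map $S$ with $S_\#\gamma=\gamma$ such that $Q\circ S$ is volume-optimal.*

*Proof.* By (F1), $Q$ is $1$-Lipschitz and $Q^{-1}$ is $\sqrt\kappa$-Lipschitz. Take $S=Q^{-1}\circ T$. □

On this class, the rearrangement problem of Anonymous (2026) therefore has a well-conditioned solution that does not depend on the coverage level.

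**Remark 4 (Other tails and references).** The map $\Psi$ serves every density $f=g(V)$ with $g$ continuous and strictly decreasing. Indeed, $\Psi^{-1}$ sends such a law to the spherical density $g(V_{\rm rad})$. Composing $\Psi$ with the increasing radial map from any absolutely continuous spherical reference then generates all HDRs. The tails affect only this one-dimensional map. Elliptical targets are the case of quadratic $V$.

## 4 TRANSPORTING MEASURES ON THE SPHERE

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. We use the geodesic distance on the sphere and the product metric on the cylinder $\mathbb R\times\mathbb S^{d-1}$. A family $(\nu_\lambda)_{\lambda\in\mathbb R}$ of probability measures on the sphere is *$L$-regular* if there is an $L$-bi-Lipschitz map of the cylinder of the form

$$G(\lambda,\theta)=(\lambda,G_\lambda\theta),\qquad (G_\lambda)_\#\sigma=\nu_\lambda\quad\text{for every }\lambda .$$

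The *angular law* of a random vector $Y$ is the law of $Y/|Y|$. The two factors in the proof outline are handled by the next two propositions, proved in Appendices B and C.

**Proposition 5 (Cone measures).** *Let $d\ge3$ and $K\ge2$. Let $W_\lambda(y)$ be smooth on $\mathbb R\times(\mathbb R^d\setminus\{0\})$ and positively homogeneous of degree two in $y$, with*

$$\mathrm I\preceq D^2W_\lambda\preceq K\mathrm I,\qquad |\nabla\partial_\lambda W_\lambda(y)|\le K|y| .$$

*Then the angular laws of the densities proportional to $e^{-W_\lambda}$ form a $K^C$-regular family.*

**Proposition 6 (Bounded Lipschitz densities).** *Let $d\ge2$ and $M\ge2$. Let $w:\mathbb R\times\mathbb S^{d-1}\to[1/M,M]$ be $M$-Lipschitz, with $\int w(\lambda,\cdot)\,\mathrm d\sigma=1$ for every $\lambda$. Then the family $w(\lambda,\cdot)\sigma$ is $M^C$-regular.*

**Remark 7 (Role of the twist).** The heat-flow bounds for perturbations in Neeman (2022) and Fathi et al. (2024) are at least exponential in the density ratio and in the Lipschitz constant of the log-density, respectively. The twist in Appendix C makes the bound polynomial. Corollary 9 depends on this improvement.

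## 5 GAINS AND OBSTRUCTIONS

The results of this section are proved in Appendix E.

### 5.1 VOLUME GAIN AND GENERAL LOG-CONCAVE TARGETS

**Proposition 8 (Exponential Brenier gap).** *Let $v\in C^2(\mathbb R)$ be non-quadratic with $1\le v''\le\kappa$, and let $\mu\propto\exp\{-\sum_{i\le d}v(y_i)\}$. There is $c_v>0$ such that, for every $\alpha\in(0,1)$ and all sufficiently large $d$,*

$$\mathrm{Vol}(\mathcal C^Q_{1-\alpha})\ge e^{c_vd}\,\mathrm{Vol}(\mathrm{HDR}_{1-\alpha}).$$

For product targets, the triangular and heat-flow maps coincide with $Q$ and have the same gap. Theorem 1 removes it with distortion independent of $d$.

**Corollary 9 (All log-concave targets).** *Let $\mu$ be isotropic and log-concave, and let $\varepsilon\in(0,1/2)$. There is a $(d/\varepsilon)^C$-bi-Lipschitz map $T$ with $\mathrm{TV}(T_\#\gamma,\mu)\le\varepsilon$ such that, for every $\alpha\in(\varepsilon,1)$,*

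$$\mu(\mathcal C^T_{1-\alpha})\ge1-\alpha-\varepsilon,\qquad \mathrm{Vol}(\mathcal C^T_{1-\alpha})\le\inf\{\mathrm{Vol}(A):\mu(A)\ge1-\alpha+\varepsilon\}.$$

### 5.2 NECESSITY OF THE ASSUMPTIONS

Strong convexity alone makes the Brenier map a contraction. It gives no bound for volume-optimal transports.

**Proposition 10 (Smoothness is needed).** *Let $d=2$ and $V(y)=|y|^2/2+(\kappa-1)(y_1)_+^2/2$. Then $V$ satisfies **A1**, and every volume-optimal transport to $\mu\propto e^{-V}$ has $\operatorname{Lip}(T)\ge(1+\sqrt\kappa)/\pi$.*

Nor is it enough that a regular transport exists and that the HDRs have the right topology.

**Theorem 11 (Unimodality is not enough).** *For each $d\ge2$ there is a law $\mu_d$ on $\mathbb R^d$ with the following properties.*

*(i) It is the image of $\gamma$ under a smooth $C$-bi-Lipschitz diffeomorphism.*

*(ii) Its density is smooth and positive, tends to zero at infinity, and has exactly one critical point, a nondegenerate maximum. In particular, every HDR is diffeomorphic to a ball.*

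*(iii) For every $\alpha\in(0,1)$ and $d\ge d_0(\alpha)$, every transport that is volume-optimal at level $\alpha$ has $\operatorname{Lip}(T)\ge e^{cd}$.*

## 6 CONCLUSION

For well-conditioned log-concave targets, exact volume optimality at all levels is compatible with dimension-free bi-Lipschitz regularity. The worst-case distortion grows polynomially with the condition number, while the saving in volume over the Brenier map can be exponential in the dimension. For general unimodal targets, exact optimality can cost exponential distortion.

**Limitations.** We do not determine the best exponent in Theorem 1; it is at least $1/2$. Our maps are bi-Lipschitz, and we do not show that they are time-one maps of smooth vector fields with comparable bounds. The results concern a known target and do not address estimation or regularity in the covariate. Theorem 11 concerns exact optimality only.

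## A PROJECTING A FLOW ONTO THE SPHERE

Building a transport by reversing a heat flow is due to Kim & Milman (2012). Replacing a velocity by a conditional expectation is the averaging principle used in flow matching (Lipman et al., 2023). We apply it to the projection $y\mapsto y/|y|$.

**Setting.** Let $n\ge2$. For each $\lambda\in\mathbb R$, let $(p_t)_{t>0}$ be smooth positive probability densities on $\mathbb R^n$ with $\partial_tp_t+\nabla\cdot(p_tv_t)=0$. Assume that $p_t$, $p_tv_t$ and their derivatives have Gaussian decay, locally uniformly in $t$. Assume also that the angular law of $p_t$ converges weakly to $\nu_\lambda$ as $t\downarrow0$ and to $\sigma$ as $t\to\infty$.

For $\theta\in\mathbb S^{n-1}$, let $\mathbb E_\theta$ denote expectation over $r>0$ with density proportional to $r^{n-1}p_t(r\theta)$. Given a scalar function $c_0(t)$, set

$$u_{t,\lambda}(\theta):=\mathbb E_\theta[v_t(r\theta)/r]-c_0(t)\theta .$$

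**Lemma 12 (Projected flow).** *Suppose that, for all $t,\theta,\lambda,\lambda'$,*

$$|u_{t,\lambda}|+\|D_\theta u_{t,\lambda}\|\le a_1(t),\qquad |u_{t,\lambda}-u_{t,\lambda'}|\le a_2(t)|\lambda-\lambda'|,$$

*where $\int_0^\infty a_1\le\log L$, $\int_0^\infty a_2\le L$ and $L\ge2$. Then $(\nu_\lambda)$ is $L^C$-regular.*

*Proof.* Let $\nu^t$ be the angular law of $p_t$. Extend a smooth function $F$ on the sphere homogeneously of degree zero, so that $\nabla F(r\theta)=\nabla_\theta F(\theta)/r$. Since $n\ge2$, integration by parts produces no term at the origin, and

$$\frac{\mathrm d}{\mathrm dt}\int F\,\mathrm d\nu^t=\int\nabla F\cdot v_t\,p_t\,\mathrm dy=\int\nabla_\theta F\cdot u\,\mathrm d\nu^t .$$

Thus $\nu^t$ solves the continuity equation for the smooth tangent field $u-(u\cdot\theta)\theta$. The flow of this field from time $t$ to time $t'$ therefore pushes $\nu^t$ to $\nu^{t'}$.

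The covariant derivative of the field has norm at most $|u|+\|D_\theta u\|\le a_1(t)$. By Grönwall's inequality, all forward and backward flow maps are $L$-Lipschitz in $\theta$ and $L^2$-Lipschitz in $\lambda$. The speed is bounded by the integrable function $a_1$, so these maps and their inverses converge uniformly as $t\to\infty$ and $t'\downarrow0$. The limits are mutually inverse and obey the same bounds, and the first pushes $\sigma$ to $\nu_\lambda$. □

## B CONE MEASURES

*Proof of Proposition 5.* Let $Y$ have density proportional to $e^{-W}$, where $W=W_\lambda$. Let $p_t=e^{-U}$ be the density of $Y+\sqrt tZ$, with $Z\sim\gamma$ independent. The setting of Appendix A holds with $v_t=\nabla U/2$. A dot denotes $\partial_\lambda$. Put

$$\bar t:=1+t,\qquad \beta:=\frac K{1+Kt},\qquad\text{so that}\qquad \frac1{\bar t}\le\beta\le\frac K{\bar t},\qquad \beta-\frac1{\bar t}\le\frac K{\bar t^2}.$$

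*Step 1: pointwise estimates.* In this step, expectations are conditional on $Y+\sqrt tZ=y$. The conditional potential is $W+|\cdot-y|^2/(2t)$, and

$$\nabla U=\frac{y-\mathbb EY}{t}=\mathbb E\nabla W(Y),\qquad D^2U=\frac{\mathrm I}t-\frac{\operatorname{Cov}Y}{t^2},\qquad\nabla\dot U=\frac{\operatorname{Cov}(Y,\dot W(Y))}t .$$

As in Mikulincer & Shenfeld (2023), (F2) gives

$$\mathrm I/\bar t\preceq D^2U\preceq\beta\,\mathrm I. \tag{1}$$

Integration by parts gives $\mathbb E[Y\cdot(\nabla W(Y)+(Y-y)/t)]=d$. By homogeneity, $Y\cdot\nabla W(Y)=2W(Y)$, so

$$\zeta(y):=d+y\cdot\nabla U(y)=2\,\mathbb EW(Y)+\mathbb E|Y-y|^2/t .$$

We have $2W\ge|\nabla W|^2/K$ and $2W(Y)\ge|Y|^2$. With Jensen's inequality and the two formulas for $\nabla U$, this yields

$$|\nabla U|^2\le\beta\zeta,\qquad \mathbb E|Y|^2\le\zeta. \tag{2}$$

By (F2), the conditional law has Poincaré constant at most $t/\bar t$. Cauchy–Schwarz and (2) then give the first bound below. For the others, note that $\zeta(0)=d$ and $|\nabla U(0)|\le\min(\sqrt{\beta d},\sqrt d/t)$. Hence

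$$|\nabla\dot U|\le K\sqrt\zeta/\bar t,\qquad |\nabla U(0)|\le\sqrt{\beta d},\qquad|\nabla U(0)|\le2\sqrt{Kd}/\bar t. \tag{3}$$

*Step 2: estimates along a ray.* Fix $\theta$ and put $\psi(r):=U(r\theta)$. From now on, expectations are $\mathbb E_\theta$ and functions of $y$ are evaluated at $r\theta$. Since $\zeta=d+r\psi'$ and $d\ge3$, integration by parts gives

$$\mathbb E[r^q\zeta]=(2d+q)\,\mathbb Er^q,\qquad q\in\{-2,0,2\}. \tag{4}$$

Let $m:=\mathbb Er^2$. By (F3),

$$m\,\mathbb Er^{-2}\le\frac{d(d+1)}{(d-1)(d-2)}\le6. \tag{5}$$

By (1), $r/\bar t-|\nabla U(0)|\le\psi'\le\beta r+|\nabla U(0)|$. Inserting this into $\mathbb E[r\psi']=d$ and using (3), we get $d\le\beta m+\sqrt{\beta dm}$ and $m\le d\bar t+2\sqrt{Kdm}$. Therefore

$$d/(3\beta)\le m\le5Kd\,\bar t,\qquad \mathbb Er^{-2}\le18\beta/d. \tag{6}$$

For a vector-valued function $X(r)$, write $\operatorname{Var}X:=\sup_{|e|=1}\operatorname{Var}(e\cdot X)$. The operator norm of $\operatorname{Cov}(X,\tilde X)$ is at most $(\operatorname{Var}X\operatorname{Var}\tilde X)^{1/2}$. Applying (F2) on the ray gives

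$$\operatorname{Var}X\le\mathbb E\,\frac{|X'|^2}{\psi''+(d-1)/r^2}. \tag{7}$$

For $q=\pm1$, let $X_q:=r^q\nabla U$. Since $|D^2U\,\theta|^2\le\beta\psi''$, (2) gives $|X_q'|^2\le2\beta r^{2q}(\zeta/r^2+\psi'')$. By (7) and (4),

$$\operatorname{Var}X_q\le2\beta\,\mathbb E\Big[r^{2q}\Big(\frac\zeta{d-1}+1\Big)\Big]\le10\beta\,\mathbb Er^{2q}. \tag{8}$$

*Step 3: the angular derivative.* Take $c_0(t)=1/(2\bar t)$ and $X:=X_{-1}-\theta/\bar t$. Then $2u=\mathbb EX$ and, on tangent vectors,

$$2D_\theta u=\mathbb E[D^2U-\mathrm I/\bar t]-\operatorname{Cov}(X,X_1).$$

By (8) and (5), the covariance has norm at most $10\sqrt6\,\beta$. By (2), (4) and (6), $\mathbb E|X|\le7\beta$. Hence

$$|u|+\|D_\theta u\|\le17\beta. \tag{9}$$

For large $t$ we need an integrable bound. From $\|D^2U-\mathrm I/\bar t\|\le K/\bar t^2$ and (3),

$$|X|\le\frac{2\sqrt{Kd}}{\bar t\,r}+\frac K{\bar t^2},\qquad r|X'|\le|X|+\frac K{\bar t^2}.$$

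Together with (6)–(8), this gives

$$\mathbb E|X|^2\le\frac{CK^2}{\bar t^3},\qquad \operatorname{Var}X\le\frac{CK^2}{d\,\bar t^3},\qquad\operatorname{Var}X_1\le50K^2d. \tag{10}$$

Thus $|u|+\|D_\theta u\|\le CK^2\bar t^{-3/2}$. Using (9) for $t\le K^4$ and this bound afterwards, we obtain $\int a_1\le17\log(1+K^5)+C\le C\log K$.

*Step 4: the derivative in $\lambda$.* We have

$$2\dot u=\mathbb E[\nabla\dot U/r]-\operatorname{Cov}(X,\dot U).$$

By (3), (4) and (6), the first term has norm at most $6K\sqrt\beta/\bar t$. The same estimates and (7) give

$$\operatorname{Var}\dot U\le\frac{\mathbb E[r^2|\nabla\dot U|^2]}{d-1}\le\frac{4K^2m}{\bar t^2}\le\frac{20K^3d}{\bar t}.$$

With (10), it follows that $|\dot u|\le CK^3\bar t^{-3/2}$, so $\int a_2\le CK^3$. Lemma 12 applies with $L=K^C$. □

## C BOUNDED LIPSCHITZ DENSITIES

We first treat densities whose fluctuations are no larger than their minimum. The split between short and long times follows Neeman (2022). Functions on the sphere are extended homogeneously of degree zero.

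**Lemma 13 (Small fluctuations).** *Let $n\ge2$, $M\ge2$ and $\delta>0$. Let $w:\mathbb R\times\mathbb S^{n-1}\to[\delta,\infty)$ be $M\delta$-Lipschitz, with mean one for each $\lambda$. Suppose that $\operatorname{Var}w(\lambda,y+\tau Z)\le\delta^2$ for all $\lambda$, $y\in\mathbb R^n$ and $\tau>0$, where $Z$ is standard Gaussian. Then the family $w(\lambda,\cdot)\sigma$ is $M^C$-regular.*

*Proof.* Let $w_t(y):=\mathbb Ew(\lambda,e^{-t}y+\sqrt{1-e^{-2t}}Z)$ and $p_t:=w_t\gamma$. The setting of Appendix A holds with $v_t=-\nabla w_t/w_t$. Taking $c_0=0$ and $R\sim\chi_n$, we have

$$u=-J/N,\qquad J(\theta):=\mathbb E[\nabla w_t(R\theta)/R],\qquad N(\theta):=\mathbb Ew_t(R\theta)\ge\delta .$$

Put $\ell:=(e^{2t}-1)^{-1/2}$, and let $\varsigma(y)$ be the standard deviation of $w(\lambda,y+Z/\ell)$. Gaussian integration by parts and Cauchy–Schwarz give $|\nabla w_t|\le\ell\varsigma$ and $\|D^2w_t\|\le\sqrt2\,\ell^2\varsigma$. The angle between $y$ and $y'$ is at most $\pi|y-y'|/|y|$, so

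$$\varsigma(y)\le\delta\min\Big(1,\frac{\pi M\sqrt n}{\ell|y|}\Big).$$

Since $\mathbb ER\le\sqrt n$ and $\mathbb ER^{-1}\le2/\sqrt n$,

$$|J|\le\frac{2\delta\ell}{\sqrt n},\qquad\|D_\theta J\|\le C\delta\ell\min(\ell,M),\qquad|\nabla_\theta N|\le C\delta\sqrt n\min(\ell,M).$$

We may therefore take $a_1=C\ell(1+\min(\ell,M))$. Both $J$ and $N$ are linear in $w$, so they are Lipschitz in $\lambda$ with constants $2M\delta\ell$ and $M\delta$. We may therefore take $a_2=CM\ell$. Finally, $\ell\,\mathrm dt=-\mathrm d\ell/(1+\ell^2)$ gives $\int a_1\le C\log M$ and $\int a_2\le CM$. Apply Lemma 12. □

*Proof of Proposition 6.*

*Step 1: the circle and high dimensions.* If $d=2$, define $G_\lambda^{-1}(\phi):=\int_0^\phi w(\lambda,\cdot)$ in the angle $\phi\in[0,2\pi]$. This map is $M$-bi-Lipschitz in $\phi$ and $2\pi M$-Lipschitz in $\lambda$, which proves the claim.

If $d\ge M^4+2$, the Gaussian Poincaré inequality gives

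$$\operatorname{Var}w(\lambda,y+\tau Z)\le\tau^2M^2\,\mathbb E|y+\tau Z|^{-2}\le\frac{M^2}{d-2}\le M^{-2},$$

because the expectation is largest at $y=0$. Lemma 13 applies with $\delta=1/M$ and with $M^2$ in place of $M$.

It remains to treat $3\le d\le2M^4$, where powers of $d$ can be absorbed into $M^C$. Write $\theta=(\cos s,\xi\sin s)$, with $s\in[0,\pi]$ and $\xi\in\mathbb S^{d-2}$. The metric of the cylinder is $\mathrm d\lambda^2+\mathrm ds^2+\sin^2\!s\,\mathrm d\xi^2$. Under $\sigma$, the variable $\xi$ is uniform and independent of $s$. The distribution function $F$ of $s$ satisfies $F'=c_d\sin^{d-2}s\le Cd$.

*Step 2: a twist that balances every meridian.* We construct an $M^C$-Lipschitz path $A(z)$, $z\in\mathbb R$, of skew-symmetric $(d-1)\times(d-1)$ matrices such that

$$m(\lambda,\xi):=\int_0^1w\big(\lambda,F^{-1}(p),e^{A(\lambda+p)}\xi\big)\,\mathrm dp\in\Big[\frac12,\frac32\Big]\qquad\text{for all }\lambda,\xi. \tag{11}$$

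Fix $j\in\mathbb Z$ and divide $[j,j+1]$ into $N$ equal cells. Draw independent Haar rotations in $SO(d-1)$, and write them as $e^{A_i}$ with $A_i$ skew-symmetric and $\|A_i\|\le\pi$. On cell $i$, put $A=\chi_iA_i$. Here $\chi_i$ is the symmetric trapezoidal function that vanishes at the endpoints and equals one outside a fraction $1/(16M)$ of the cell. Then $\operatorname{Lip}(A)\le32\pi MN$.

Let $\bar w(\lambda,s)$ be the average of $w$ over $\xi$, and define

$$D_j(\lambda,\xi):=\int_{[0,1]\cap[j-\lambda,\,j+1-\lambda]}(w-\bar w)\big(\lambda,F^{-1}(p),e^{A(\lambda+p)}\xi\big)\,\mathrm dp .$$

For fixed $(\lambda,\xi)$, this is a sum of $N$ independent terms bounded by $M/N$. Where $\chi_i=1$, the vector $e^{A_i}\xi$ is uniform and the integrand has mean zero. Hence $|\mathbb ED_j|\le1/16$, and Hoeffding's inequality gives

$$\mathbb P(|D_j|>1/8)\le2\exp\{-N/(512M^2)\}.$$

The function $D_j$ vanishes for $|\lambda-j|\ge1$ and is $CM^2N$-Lipschitz. To obtain $\sup|D_j|\le1/4$, it therefore suffices to have $|D_j|\le1/8$ on a net of at most $(CM^2N)^d$ points. Since $d\le2M^4$, a union bound shows that this has positive probability when $N=\lceil C_1M^7\rceil$ and $C_1$ is a large universal constant.

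Fix such a realization separately for each $j$. The pieces join because $A$ vanishes at the integers. We have $m-1=\sum_jD_j$, with at most two nonzero terms, which proves (11).

The twist $\Theta(\lambda,s,\xi):=(\lambda,s,e^{A(\lambda+F(s))}\xi)$ is $M^C$-bi-Lipschitz and preserves $\sigma$ for each $\lambda$. It pushes $\tilde w\sigma$ to $w\sigma$, where $\tilde w:=w\circ\Theta$. It remains to transport $\sigma$ to $\tilde w\sigma$, which we do by a triangular map in the manner of Knothe (1957).

*Step 3: transport between meridians.* The $\xi$-marginal of $\tilde w\sigma$ has density $m$, which is $M^C$-Lipschitz. By (11), $m$ has variance at most $1/4$ under any law. Lemma 13, with $n=d-1$ and $\delta=1/2$, gives maps $g_\lambda$ of $\mathbb S^{d-2}$ that realize these marginals. By the form of the metric, $(\lambda,s,\xi)\mapsto(\lambda,s,g_\lambda\xi)$ is $M^C$-bi-Lipschitz. It pushes $\sigma$ to $m\sigma$.

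*Step 4: transport along meridians.* Let $k:=\tilde w/m\in[1/(2M),2M]$, and define $h=h(\lambda,s,\xi)$ by

$$\int_0^hk(\lambda,s',\xi)\,\mathrm dF(s')=F(s). \tag{12}$$

The homeomorphism $H(\lambda,s,\xi):=(\lambda,h,\xi)$ pushes $m\sigma$ to $\tilde w\sigma$. Away from the poles, it and its inverse are locally Lipschitz.

Put $\Lambda:=\min(F,1-F)$. For $s\le\pi/2$, the integral $\int_0^s\sin^{d-2}$ lies between $\int_0^s\sin^{d-2}\cos$ and $s\sin^{d-2}s$. By symmetry, for all $s$,

$$c_d\,d^{-1}\sin^{d-1}s\le\Lambda(s)\le2c_d\sin^{d-1}s .$$

Equation (12) and its complement give $\Lambda(h)/\Lambda(s)\in[1/(2M),2M]$. Hence $(\sin h/\sin s)^q\in[1/(4Md),4Md]$ for $0\le q\le d-1$. In particular,

$$\frac{\sin h}{\sin s}\quad\text{and}\quad\partial_sh=\frac1{k(\lambda,h,\xi)}\Big(\frac{\sin s}{\sin h}\Big)^{d-2}\quad\text{lie in }[M^{-C},M^C].$$

The function $k$ is $M^C$-Lipschitz in $(\lambda,\xi)$ and satisfies $\int_0^\pi k\,\mathrm dF=1$. For fixed $h$, the left side of (12) is therefore $M^C\Lambda(h)$-Lipschitz in $(\lambda,\xi)$. Consequently, almost everywhere,

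$$|\partial_\lambda h|+|\nabla_\xi h|\le M^C\Lambda(h)/F'(h)\le M^C\sin s .$$

In orthonormal frames, $DH$ is block triangular. Its diagonal blocks are $1$, $(\sin h/\sin s)\mathrm I$ and $\partial_sh$, and its other nonzero entries are $\partial_\lambda h$ and $\nabla_\xi h/\sin s$. Thus $DH$ and its inverse have norm at most $M^C$. The poles have codimension at least two, so $H$ is globally $M^C$-bi-Lipschitz. Applying the map of Step 3, then $H$, then $\Theta$ completes the proof. □

## D PROOFS OF THE MAIN THEOREMS

We assume that $V$ is smooth until Step 5.

*Step 1: level coordinates.* Write $y=e^z\theta$ and define

$$P(z,\theta):=\big(\tfrac12\log(2V(y)),\theta\big),\qquad b(y):=\frac{2V(y)}{y\cdot\nabla V(y)} .$$

By **A1**, both $2V$ and $y\cdot\nabla V$ lie in $[|y|^2,\kappa|y|^2]$. Also $|\nabla V|\le\kappa|y|$ and $V\le y\cdot\nabla V$. It follows that

$$1/\kappa\le b\le2,\qquad|y|\,|\nabla b|\le6\kappa .$$

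The first component $\lambda$ of $P$ satisfies $\partial_z\lambda=1/b$ and $|\nabla_\theta\lambda|\le\kappa$. Hence $P$ is a $\kappa^C$-bi-Lipschitz map of the cylinder, and $b$ is $\kappa^C$-Lipschitz as a function of $(\lambda,\theta)$.

Write $P^{-1}(\lambda,\theta)=(z(\lambda,\theta),\theta)$ and $\rho:=e^{z-\lambda}\in[\kappa^{-1/2},1]$. Define $\bar z(\lambda)$ and $\nu_\lambda$ by

$$e^{d\bar z(\lambda)}=\int e^{dz(\lambda,\theta)}\,\sigma(\mathrm d\theta),\qquad \nu_\lambda:=e^{d(z-\bar z)}\sigma\ \propto\ \rho^d\sigma .$$

The ball of radius $e^{\bar z(\lambda)}$ has the same volume as $\{V\le e^{2\lambda}/2\}$. Since $\partial_\lambda z=b$, we have $\bar z'=\int b\,\mathrm d\nu_\lambda\in[1/\kappa,2]$. In the coordinates $(\lambda,\theta)$, Lebesgue measure is

$$|\mathbb S^{d-1}|\;e^{d\bar z(\lambda)}\bar z'(\lambda)\,\mathrm d\lambda\;\tilde\nu_\lambda(\mathrm d\theta),\qquad\tilde\nu_\lambda:=(b/\bar z')\,\nu_\lambda . \tag{13}$$

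*Step 2: the family $(\nu_\lambda)$ is $\kappa^C$-regular.* If $d=2$, its density lies in $[1/\kappa,\kappa]$ and is $\kappa^C$-Lipschitz, so Proposition 6 applies.

Let $d\ge3$. The function $V_\lambda(y):=e^{-2\lambda}V(e^\lambda y)$ satisfies **A1**. The convex body $\{V_\lambda\le1/2\}$ has gauge $N(r\theta)=r/\rho(\lambda,\theta)$, which is $\sqrt\kappa$-Lipschitz. At a boundary point $y$, put $q:=y\cdot\nabla V_\lambda(y)\in[1/2,\kappa]$. Then $\nabla N=\nabla V_\lambda/q$ and $D^2N\,y=0$. Since $N$ and $V_\lambda$ share this level set, $D^2N=D^2V_\lambda/q$ as quadratic forms on its tangent space.

Decompose a unit vector as $e=ay+h$, with $a=\nabla N\cdot e$ and $h$ tangent. Then

$$D^2(N^2/2)(e,e)=a^2+D^2V_\lambda(h,h)/q .$$

Because $|y|\le1$, we have $a^2+|h|^2\ge1/2$, $|a|\le\sqrt\kappa$ and $|h|\le2\sqrt\kappa$. The displayed quantity therefore lies in $[1/(2\kappa),9\kappa^2]$.

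By homogeneity, $W_\lambda:=\kappa N^2$ satisfies $\mathrm I\preceq D^2W_\lambda\preceq18\kappa^3\mathrm I$ away from the origin. Moreover, $\partial_\lambda W_\lambda=2(1-b(\lambda,\theta))W_\lambda$, so $|\nabla\partial_\lambda W_\lambda|\le\kappa^C|y|$ by Step 1. The angular law of $e^{-W_\lambda}$ is $\nu_\lambda$, and Proposition 5 applies.

*Step 3: construction of $\Psi$.* Let $G$ realize $(\nu_\lambda)$. The function $b\circ G$ is $\kappa^C$-Lipschitz, and its $\sigma$-average is $\bar z'$. Hence

$$|\bar z''|\le\kappa^C, \tag{14}$$

and $w:=(b\circ G)/\bar z'$ satisfies the hypotheses of Proposition 6 with $M=\kappa^C$. Let $\tilde G$ realize the family $w\sigma$. Then $G\circ\tilde G$ realizes $(\tilde\nu_\lambda)$. Set $\Psi(0)=0$ and, in logarithmic polar coordinates,

$$\Psi(z,\theta):=P^{-1}\circ G\circ\tilde G\,\big(\bar z^{-1}(z),\theta\big).$$

By (13), $\Psi$ preserves Lebesgue measure. It maps the sphere of radius $e^{\bar z(\lambda)}$ onto $\{V=e^{2\lambda}/2\}$, so $V\circ\Psi=V_{\rm rad}$.

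As a map of the cylinder, $\Psi$ is $\kappa^C$-bi-Lipschitz. The Euclidean metric is $|y|^2$ times the cylinder metric. Both $z(\lambda,\theta)$ and $\bar z(\lambda)$ lie in $[\lambda-\frac12\log\kappa,\lambda]$, so $|\Psi(x)|/|x|\in[\kappa^{-1/2},\kappa^{1/2}]$. Thus $\Psi$ and $\Psi^{-1}$ are locally $\kappa^C$-Lipschitz away from the origin, and hence globally. This proves Theorem 2 for smooth $V$.

*Step 4: the radial map.* Write $\lambda(z):=\bar z^{-1}(z)$ and $\mathcal E(z):=V_{\rm rad}(e^z\theta)=e^{2\lambda(z)}/2$. We have $e^{2\lambda}\in[e^{2z},\kappa e^{2z}]$ and $\lambda'\in[1/2,\kappa]$, and (14) gives $|\lambda''|\le\kappa^C$. By the Brunn–Minkowski inequality, $V_{\rm rad}$ is convex in the radius, that is, $\mathcal E''\ge\mathcal E'$. Therefore

$$\tfrac12e^{2z}\le\mathcal E'\le\kappa^2e^{2z},\qquad\tfrac12e^{2z}\le\mathcal E''\le\kappa^Ce^{2z}. \tag{15}$$

Under $\gamma$ and under $(\Psi^{-1})_\#\mu$, the log-radius has potentials $U_0=e^{2z}/2-dz$ and $U_1=\mathcal E-dz$, respectively. Let $\tau$ be the increasing transport from the first law to the second. By (15),

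$$U_0'(z-\tfrac12\log2)\le U_1'(z)\le U_0'(z+\log\kappa).$$

Likelihood-ratio order implies stochastic order, so $|\tau(z)-z|\le\log\kappa$. A second use of (15) gives a number $a=\kappa^{-C}$ such that

$$a^2\le U_1''(\tau(z))/U_0''(z)\le a^{-2}.$$

Let $I_i(p)$ be the density of the $i$-th law at its $p$-quantile. Then $I_i$ vanishes at $p=0$ and $p=1$, and $I_i''=-U_i''/I_i$, with $U_i''$ evaluated at that quantile. On a connected component of $\{I_1<aI_0\}$ we would have $I_1''<aI_0''$. The function $I_1-aI_0$ would then be concave and negative there while vanishing at both endpoints, which is impossible. So $I_1\ge aI_0$, and symmetrically $I_0\ge aI_1$. Hence $\tau'=I_0/I_1\in[a,1/a]$.

The radial map $\mathcal R(e^z\theta):=e^{\tau(z)}\theta$ has singular values $e^{\tau-z}$ and $\tau'e^{\tau-z}$, so it is $\kappa^C$-bi-Lipschitz. Put $T:=\Psi\circ\mathcal R$. Then $T_\#\gamma=\mu$, and $V\circ T$ is an increasing function of the radius.

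*Step 5: removal of smoothness and conclusion.* Mollify $V$ and recenter at the minimum. This gives smooth functions $V_j$ that satisfy **A1** and converge to $V$ locally uniformly. The corresponding maps $\Psi_j$ and $T_j$ fix the origin and are uniformly bi-Lipschitz. Along a subsequence, they and their inverses converge locally uniformly.

The limits $\Psi$ and $T$ are $\kappa^C$-bi-Lipschitz. The pushforward identities pass to the limit, and $V\circ\Psi$ and $V\circ T$ are nondecreasing functions of the radius. Since $V\circ\Psi$ is continuous and equimeasurable with $V$, it equals $V_{\rm rad}$.

For $r>0$, let $E>0$ be the value of $V\circ T$ on $\partial B_r$. The closed set $T(B_r)$ contains $\{V<E\}$ and is contained in its closure $\{V\le E\}$. It therefore equals $\{V\le E\}$, which is the HDR of mass $\gamma(B_r)$. This proves Theorems 1 and 2. □

## E PROOFS FOR SECTION 5

*Proof of Proposition 8.* Let $\mu_1\propto e^{-v}$, let $\gamma_1=\mathcal N(0,1)$, and write $\mathsf h$ for differential entropy. By the law of large numbers, for each $\varepsilon>0$ the set $\{f\ge e^{-d(\mathsf h(\mu_1)+\varepsilon)}\}$ has mass tending to one. Its volume is at most $e^{d(\mathsf h(\mu_1)+\varepsilon)}$. Hence

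$$\limsup_{d\to\infty} d^{-1}\log\mathrm{Vol}(\mathrm{HDR}_{1-\alpha})\le\mathsf h(\mu_1).$$

The map $Q$ applies the increasing transport $q$ from $\gamma_1$ to $\mu_1$ in each coordinate. By (F1), $\log q'$ is bounded, and it is nonconstant because $v$ is not quadratic. Thus $1$, $x^2$ and $\log q'$ are linearly independent. We can therefore choose a bounded, compactly supported $g$ with

$$\int g\,\mathrm d\gamma_1=0,\qquad\int gx^2\,\mathrm d\gamma_1=-1,\qquad\int g\log q'\,\mathrm d\gamma_1=1 .$$

For small $\delta>0$, the density $\eta=(1+\delta g)\gamma_1$ has second moment $1-\delta$ and entropy $\mathsf h(\gamma_1)-\delta/2+O(\delta^2)$. Since $\mathsf h(\mu_1)=\mathsf h(\gamma_1)+\int\log q'\,\mathrm d\gamma_1$,

$$\mathsf h(\eta)+\int\log q'\,\mathrm d\eta=\mathsf h(\mu_1)+\delta/2+O(\delta^2)>\mathsf h(\mu_1). \tag{16}$$

For $X\sim\eta^{\otimes d}$,

$$\mathrm{Vol}(\mathcal C^Q_{1-\alpha})=\mathbb E\Big[\mathbf 1\{|X|\le r_{1-\alpha}\}\prod_{i\le d}\frac{q'(X_i)}{\eta(X_i)}\Big].$$

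As $r_{1-\alpha}^2/d\to1$, the indicator equals one with probability tending to one. By the law of large numbers, the exponential growth rate of this volume is at least the left side of (16). □

*Proof of Corollary 9.* Let $\delta=c(\varepsilon/d)^2$, and let $\mu'\propto e^{-\delta|y|^2/2}(\mu*\mathcal N(0,\delta\mathrm I))$. The convolution changes $\mu$ by at most $Cd\sqrt\delta$ in total variation, by (F4). The reweighting changes it by at most $\mathbb E[1-e^{-\delta|Y|^2/2}]\le\delta d$, where $Y$ has the convolved law. Thus $\mathrm{TV}(\mu,\mu')\le\varepsilon$.

The potential of $\mu'$ has Hessian between $\delta\mathrm I$ and $(\delta+1/\delta)\mathrm I$. After translation and dilation, Theorem 1 gives a $(d/\varepsilon)^C$-bi-Lipschitz volume-optimal transport $T$ to $\mu'$. Its region has $\mu$-mass at least $1-\alpha-\varepsilon$. Any set with $\mu$-mass at least $1-\alpha+\varepsilon$ has $\mu'$-mass at least $1-\alpha$, and hence at least the volume of that region. □

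*Proof of Proposition 10.* Since $V$ is homogeneous of degree two, $V(Y)$ is standard exponential for $Y\sim\mu$, as is $|U|^2/2$ for $U\sim\gamma$. A volume-optimal $T$ therefore maps the circle of radius $r$ onto $\{V=r^2/2\}$. The part of this curve in $\{y_1>0\}$ joins $(0,-r)$ to $(0,r)$, so it has length at least $2r$. If $T$ is $L$-Lipschitz, its preimage occupies a fraction at least $1/(\pi L)$ of the circle. Integrating over $r$ gives

$$\frac1{\pi L}\le\mu(y_1>0)=\frac1{1+\sqrt\kappa}.\qquad\square$$

*Proof of Theorem 11.*

*Step 1: the target.* Fix a smooth $\chi:\mathbb R\to[-1,1]$ with compactly supported derivative. Require it to equal $z(z-2)$ on $[0,2]$, to be nonincreasing on $(-\infty,1]$, and to be nondecreasing on $[1,\infty)$. Put $k:=e^{\chi/5}-1$, so that $|k|\le1/4$. For a universal $\delta>0$ chosen below, write $z:=x_1/(\delta\sqrt d)$ and define

$$\Phi(x):=\big(x_1,\ (x_i+k(z)\tanh x_i)_{i\ge2}\big),\qquad\mu_d:=\Phi_\#\gamma .$$

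The Jacobian of $\Phi$ has diagonal entries in $[3/4,5/4]$. Its other nonzero entries lie in the first column and have Euclidean norm at most $\sup|k'|/\delta$. This proves (i).

The density of $\mu_d$ at $\Phi(x)$ is $(2\pi)^{-d/2}e^{-g(x)}$, where

$$g(x)=\frac{x_1^2}2+\sum_{i\ge2}G(x_i,k(z)),\qquad G(t,k):=\frac{t^2}2+\log(1+k\operatorname{sech}^2t).$$

We have $t\,\partial_tG\ge t^2/3$, so all critical points of $g$ lie on the $x_1$-axis. On that axis, $g=\delta^2dz^2/2+(d-1)\chi(z)/5$. Its derivative is negative for $z\le0$ and positive for $z\ge1$, and its second derivative is positive on $[0,1]$. There is thus exactly one critical point, and the Hessian there is diagonal and positive definite. Since $g\to\infty$ at infinity, (ii) follows.

*Step 2: a Poincaré inequality outside the HDR.* Write $\mathrm{HDR}_{1-\alpha}=\Phi(\{g\le E\})$ and $\nu:=\gamma(\cdot\mid g>E)$. Suppose that $T$ is $L$-Lipschitz and volume-optimal at level $\alpha$. Then $\Phi^{-1}\circ T$ is $CL$-Lipschitz and pushes $\gamma(\cdot\mid|u|>r_{1-\alpha})$ to $\nu$.

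Under this conditioned Gaussian, the radius $R$ and the direction $\theta$ are independent. The radius has Poincaré constant at most one, by (F2), and $\mathbb ER^2\le d/\alpha$. The direction has Poincaré constant $1/(d-1)$. Following Bobkov (2003),

$$\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid\theta)+\operatorname{Var}\mathbb E(F\mid\theta)\le\max\Big(1,\frac{\mathbb ER^2}{d-1}\Big)\mathbb E|\nabla F|^2\le\frac2\alpha\,\mathbb E|\nabla F|^2 .$$

Consequently, for smooth Lipschitz $F$,

$$\operatorname{Var}_\nu F\le\frac{CL^2}\alpha\int|\nabla F|^2\,\mathrm d\nu . \tag{17}$$

*Step 3: an exponential bottleneck.* Under $\gamma$, we have $z\to0$ and $g/d\to1/2$ in probability, so $E/d\to1/2$. Let $F$ be a smooth function of $z$, equal to $0$ for $z\le1/2$ and to $1$ for $z\ge3/2$, with derivative at most $2$ in absolute value.

On the slab $1/2\le z\le3/2$ we have $k\le-1/8$, and hence

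$$g\le2\delta^2d+\sum_{i\ge2}G(x_i,-1/8).$$

The summands are independent, with mean $1/2-3\eta$ for a universal $\eta>0$. Suppose that $2\delta^2\le\eta$ and $d$ is large. Then $g>E$ on the slab forces the sum to exceed $(1/2-2\eta)d$. By Chernoff's bound, this has probability at most $e^{-c_1d}$, with $c_1>0$ independent of $\delta$. Therefore

$$\int|\nabla F|^2\,\mathrm d\nu\le\frac{4e^{-c_1d}}{\alpha\delta^2d}.$$

For $z\ge2$ we have $k\ge0$, so $g\ge2\delta^2d+\sum_{i\ge2}x_i^2/2$. This lower bound is independent of $x_1$ and exceeds $E$ with probability tending to one. Since $\gamma(z\ge2)=e^{-(2\delta^2+o(1))d}$, we obtain $\nu(F=1)\ge e^{-3\delta^2d}$ for large $d$. Also $\nu(F=0)\to1$. Hence $\operatorname{Var}_\nu F\ge e^{-3\delta^2d}/2$ for large $d$.

Fix $\delta$ with $2\delta^2\le\eta$ and $6\delta^2\le c_1$. Then (17) gives $L^2\ge c\,\alpha^2d\,e^{c_1d/2}$ for large $d$, which proves (iii). □
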